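# Additive or NP-Hard: Fitting Continuous Monotone Utility Models to Strict Comparisons over Unordered Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiattribute utility models in which each of $n\ge 2$ unordered attributes is evaluated by an unknown local utility function, and the values are merged by a continuous nondecreasing function $A:[0,1]^n\to\mathbb R$. The data are finitely many strict pairwise comparisons. We prove a dichotomy that covers every such $A$. In the first case, every data set consistent with $A$ is also consistent with an additive model, which linear programming finds. In the second case, it is NP-hard to distinguish data consistent with $A$ from data on which every monotone decomposable model with linearly ordered local scales violates a positive fraction of the comparisons, the fraction depending only on $A$. The second case occurs exactly when the trade-offs that $A$ makes between pairs of attributes contain a cycle. We locate the borderline for strictly increasing functions, Choquet integrals and Sugeno integrals, and we treat strictly increasing functions in decision under uncertainty.

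*Keywords:* Preference learning; version space; conjoint measurement; complexity dichotomy; Choquet integral; Sugeno integral.

## 1. Motivation

A decision maker has compared finitely many pairs of alternatives, and we seek a utility function that agrees with these comparisons. The alternatives form a product $\mathbf X=X_1\times\dots\times X_n$ of attributes on which no order is given. In the decomposable model the utility function has the form
$$U(\mathbf x)=A(\varphi_1(x_1),\dots,\varphi_n(x_n)),\tag{1}$$
where the $\varphi_i$ are unknown local utility functions and $A$ is an aggregation function. The models of a given family that agree with the data make up the version space. The first computational question about this space is whether it is empty.

When $A$ is the sum, the version space is described by linear inequalities, a fact that underlies the UTA method [13]. The sum cannot express interactions between attributes, and many other aggregation functions have been proposed for that purpose. Learning them together with the local utilities has been advocated [5], but it leads to nonconvex problems that are usually treated by heuristics [20].

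Couceiro, Maróti, Waldhauser and Zádori [7] described the version spaces of lattice polynomial functions, which include the Sugeno integrals, for data consisting of rated alternatives. For a common local utility function they found the emptiness problem to be polynomial up to three attributes and NP-complete from four on. They proposed Choquet integrals as the next case, and suggested that $k$-additive or $k$-maxitive integrals might escape intractability. Behind these suggestions lies a general question: *can any aggregation function explain more than the sum does and still be fitted efficiently?*

The earlier hardness results that we know of in preference modeling concern particular models, such as noncompensatory sorting [1] and separable consumer preferences [6, 9]. There are general classifications of numerical constraint satisfaction problems. However, they concern relations definable from the order [4], or they assume that addition is available and that the other relations are semilinear, semialgebraic or smooth [3, 14, 18].

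In this paper we answer the question for strict comparisons and for all continuous nondecreasing $A:[0,1]^n\to\mathbb R$. Suppose that $A$ explains even one finite data set that no additive model explains. Then it is NP-hard to fit data generated by $A$. This remains so if the learner may replace $A$ by any nondecreasing function on any linearly ordered scales, and may violate a small constant fraction of the comparisons (Theorem 12). Hence, unless P = NP, no family of such functions both contains the additive model and extends it tractably. For a specific function such as the median, hardness is easy to prove. The content of the theorem is that there are no exceptions, however irregular $A$ is and however close it is to a sum.

Section 2 fixes the terminology and states the results that we quote. In Sec. 3 we show that any failure of additivity produces a cycle of trade-offs, and then a cycle that visits the attributes in a symmetric order. Section 4 shows on an example how such a cycle carries a truth value. The dichotomy is proved in Sec. 5 and applied to the usual aggregation functions in Sec. 6. Open questions are collected in Sec. 7.

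Three features of the setting should be kept in mind. Our data are strict comparisons, and we make no claim about ratings or indifferences. As in [7], the attributes are unordered, and the hardness proof depends on this. Finally, on the tractable side the algorithm returns an additive model, which need not use $A$. For strictly increasing functions and for Choquet integrals we also settle the problem in which $A$ itself must be used.

## 2. Preliminaries

We fix $n\ge2$ and write $[n]=\{1,\dots,n\}$. An *aggregation function* is a continuous map $A:[0,1]^n\to\mathbb R$ that is nondecreasing in each variable. A *data set* consists of finite sets $X_1,\dots,X_n$ and a set $D$ of *comparisons* $\mathbf x\prec\mathbf y$ with $\mathbf x,\mathbf y\in\mathbf X$. A function $U$ on $\mathbf X$ *satisfies* this comparison if $U(\mathbf x)<U(\mathbf y)$, and *violates* it otherwise. We use three kinds of models.

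- An *$A$-model* is a function (1) with $\varphi_i:X_i\to[0,1]$.
- An *additive model* is a function $\sum_i\varphi_i(x_i)$ with $\varphi_i:X_i\to\mathbb R$.
- A *decomposable model* is a function $B(\varphi_1(x_1),\dots,\varphi_n(x_n))$, where $\varphi_i$ maps $X_i$ to an arbitrary chain $L_i$ and $B$ is an arbitrary order-preserving map from $L_1\times\dots\times L_n$ to an ordered set.

The third kind includes the first two. We call $D$ *$A$-consistent* if some $A$-model satisfies all of its comparisons, and *additive* if some additive model does. For a class $\mathcal A$ of aggregation functions we consider the following problem.

**Problem Cons($\mathcal A$).** Given a data set $D$, decide whether $D$ is $A$-consistent for some $A\in\mathcal A$.

A data set is additive if and only if the inequalities $\sum_i(\varphi_i(y_i)-\varphi_i(x_i))\ge1$, one for each comparison, have a solution. An additive model can therefore be found in polynomial time whenever one exists. Linear programming duality gives the classical cancellation criterion.

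**Theorem 1 ([19]; see also [15, Ch. 9]).** *A data set fails to be additive if and only if there is a nonempty list $\mathbf x^1\prec\mathbf y^1,\dots,\mathbf x^l\prec\mathbf y^l$ of its comparisons, with repetitions allowed, such that $(y_i^1,\dots,y_i^l)$ is a permutation of $(x_i^1,\dots,x_i^l)$ for every $i\in[n]$.*

We say that $A$ is *empirically additive* if every $A$-consistent data set is additive. This is weaker than being an increasing transform of a sum.

**Example 2.** The function $\min_{i\in S}x_i$ is empirically additive. Indeed, any finitely many strict inequalities between its values also hold for $-\sum_{i\in S}e^{-Kx_i}$ when $K$ is large. Dually, $\max_{i\in S}x_i$ is empirically additive.

We need three more known results.

**Theorem 3 (Poincaré–Miranda; see [16]).** *Let $h_1,\dots,h_m$ be continuous real functions on a box $\prod_s[a_s,b_s]$. If $h_s\le0$ on the face $x_s=a_s$ and $h_s\ge0$ on the face $x_s=b_s$ for every $s$, then the $h_s$ have a common zero.*

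**Theorem 4 (Debreu [8]; see also [15, 21]).** *Let $A$ be continuous and strictly increasing in each variable on $(0,1)^n$. Assume that the comparison between two points that agree on some coordinates does not depend on their common values there. If $n=2$, assume also the Thomsen condition: $A(a,q)=A(b,p)$ and $A(b,r)=A(c,q)$ imply $A(a,r)=A(c,p)$. Then $A$ orders $(0,1)^n$ in the same way as some sum $\sum_iu_i(x_i)$ of continuous functions.*

**Theorem 5 ([10]).** *There is $\gamma>0$ such that it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those in which every 2-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.*

## 3. Cycles of Trade-offs

Fix an aggregation function $A$. A *step* of *type* $i$ is a pair $e=(i,[a,b])$ with $0\le a\le b\le1$. It is *degenerate* if $a=b$. Inclusions and partitions of steps always refer to steps of the same type. For $i\ne j$, let $A_{ij}(x,y;\mathbf z)$ be the value of $A$ with $x$ in position $i$, $y$ in position $j$, and the *context* $\mathbf z$ in the other positions. For steps $e=(i,[a,b])$ and $f=(j,[c,d])$ of different types, define
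$$e\lhd f\iff A_{ij}(b,c;\mathbf z)<A_{ij}(a,d;\mathbf z)\ \text{ for some }\mathbf z.\tag{2}$$
Thus, in some context, it pays to give up $e$ in exchange for $f$. We call $e\lhd f$ a *link*. By monotonicity $f$ is then nondegenerate, and
$$e'\subseteq e\lhd f\subseteq f'\implies e'\lhd f'.\tag{3}$$
A *cycle* is a sequence $e_0\lhd e_1\lhd\dots\lhd e_{m-1}\lhd e_0$. For a tuple $u=(u_1,\dots,u_n)$ of real functions we write $u(e)=u_i(b)-u_i(a)$.

Comparing steps is standard in conjoint measurement, notably in Wakker's trade-off consistency [21]. The classical representation theorems do not suffice here, since they do not cover functions such as the minimum.

### 3.1. From nonadditive data to cycles

We first break comparisons into exchanges between two attributes, as in the method of even swaps [2, 12].

**Lemma 6.** *If $A$ is not empirically additive, then there are links $e_r\lhd f_r$, $r=1,\dots,R$, with $R\ge1$, such that*
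$$\sum_ru(f_r)\le\sum_ru(e_r)\tag{4}$$
*for every tuple $u$ of nondecreasing functions on $[0,1]$.*

**Proof.** Consider two kinds of moves in the cube. A *raise* passes to a componentwise larger or equal point. A *swap* passes from the point on the left of the inequality in (2) to the point on its right.

We claim that $\mathbf y$ can be reached from $\mathbf x$ by such moves whenever $A(\mathbf x)<A(\mathbf y)$. We use induction on the number of coordinates in which the two points differ. If $\mathbf x\le\mathbf y$, one raise suffices. Otherwise there are $i,j$ with $x_i>y_i$ and $x_j<y_j$. If raising $x_j$ to $y_j$ keeps the value of $A$ below $A(\mathbf y)$, make this raise and apply induction. If not, follow the broken line
$$(x_i,y_j),\quad (y_i,y_j),\quad (y_i,x_j)$$
in coordinates $i,j$, keeping the other coordinates of $\mathbf x$. The value of $A$ is at least $A(\mathbf y)$ at the start and at most $A(\mathbf x)$ at the end. So the line contains a point $\mathbf x'$ with $A(\mathbf x)<A(\mathbf x')<A(\mathbf y)$. This point is reached from $\mathbf x$ by a swap, and it agrees with $\mathbf y$ in one more coordinate. The claim follows.

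Apply Theorem 1 to an $A$-consistent data set that is not additive, and map the resulting list into the cube by the local utilities. We get points with $A(\mathbf x^k)<A(\mathbf y^k)$ and
$$\sum_k\sum_i\bigl(u_i(y^k_i)-u_i(x^k_i)\bigr)=0$$
for all $u$. Join each $\mathbf x^k$ to $\mathbf y^k$ by moves, and let $e_r\lhd f_r$ be the links of all the swaps. For nondecreasing $u$, a raise contributes a nonnegative amount to this sum, and a swap contributes $u(f_r)-u(e_r)$. This gives (4). There is at least one swap, since otherwise the sum would be positive for $u_i(x)=x$. ∎

The next proof measures a step by the number of small steps needed to cover it, an idea that goes back to Haar [11].

**Theorem 7.** *An aggregation function is empirically additive if and only if it has no cycle.*

**Proof.** The inequalities (2) along a cycle form an $A$-consistent data set. An additive model for it would give $u(e_0)<u(e_1)<\dots<u(e_0)$, which is impossible.

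Conversely, suppose that $A$ has no cycle but is not empirically additive. Take the links of Lemma 6, fix a context for each, and let $\delta>0$ be the least difference between the two sides of (2) among them. Choose an integer $q$ such that changing one argument by at most $1/q$ changes $A$ by less than $\delta/2$. Put $M=(2R+1)q$. Choose a finite grid in $[0,1]$ that contains the endpoints of all $e_r$ and $f_r$. We take it so fine that moving one argument to a neighboring grid point changes $A$ by less than $\delta/(2M)$. A *grid step* is a nondegenerate step with endpoints in the grid, and a *cell* is a minimal grid step.

By (3), the union of $\lhd$ and $\subsetneq$ is acyclic. Extend it to a linear order on the grid steps. For an initial segment $\mathcal S$ of this order, let $\kappa_{\mathcal S}(e)$ be the least number of members of $\mathcal S$ into which $e$ can be partitioned. We put $\kappa_{\mathcal S}(e)=\infty$ if there is no such partition, and $\kappa_{\mathcal S}(e)=0$ if $e$ is degenerate.

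*Claim. Suppose that $f_r$ is partitioned into $l\le M$ members of $\mathcal S$ and at most one exceptional piece of length at most $1/q$. Then $\kappa_{\mathcal S}(e_r)\le l$.*

Let $[a,b]$ and $[c,d]$ be the intervals of $e_r$ and $f_r$, and let $F(x,y)=A_{ij}(x,y;\mathbf z)$ be the function in the link. Let $c=c_0<\dots<c_k=d$ be the partition. Put $b_0=b$. If the $\nu$-th piece is exceptional, put $b_\nu=b_{\nu-1}$. Otherwise let $b_\nu$ be the least grid point $x\in[a,b_{\nu-1}]$ with $F(x,c_\nu)>F(b_{\nu-1},c_{\nu-1})$, and put $b_\nu=b_{\nu-1}$ if there is none.

Each nondegenerate step $(i,[b_\nu,b_{\nu-1}])$ is in relation $\lhd$ to a member of $\mathcal S$, so it belongs to $\mathcal S$. It remains to show that $b_k=a$. If $b_k>a$, then the difference $F(b_\nu,c_\nu)-F(b_{\nu-1},c_{\nu-1})$ is less than $\delta/(2M)$ for each ordinary piece, by the choice of $b_\nu$. It is less than $\delta/2$ for the exceptional piece. Hence $F(a,d)\le F(b_k,d)<F(b,c)+\delta$, contrary to the choice of $\delta$. This proves the claim.

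Now let $\mathcal S$ be the shortest initial segment with $\kappa_{\mathcal S}(f_r)\le M$ for all $r$, and write $\kappa=\kappa_{\mathcal S}$. We show that $\kappa(f_r)=M$ for some $r$. Suppose not. Let $g$ be the last member of $\mathcal S$, and put $\mathcal S'=\mathcal S\setminus\{g\}$.

- If $g$ is not a cell, it splits into two members of $\mathcal S'$. Then $\kappa_{\mathcal S'}(f_r)\le\kappa(f_r)+1\le M$ for all $r$, contradicting the choice of $\mathcal S$.
- If $g$ is a cell, then by the choice of $\mathcal S$ it lies in one of the steps $f_1,\dots,f_R$. Applying (4) to a tuple $u$ that increases only inside $g$, we see that $g\subseteq e_r$ for some $r$. The step $f_r$ has a different type from $g$, so $\kappa_{\mathcal S'}(f_r)\le M$. By the claim, $\kappa_{\mathcal S'}(e_r)$ is finite. So $g$ lies in a member of $\mathcal S'$, and hence $g\in\mathcal S'$, a contradiction.

We may thus assume that $\kappa(f_1)=M$. Group the $M$ pieces of $f_1$ into $q$ runs of $2R+1$ consecutive pieces. One run has length at most $1/q$, and we declare its union exceptional. The claim gives $\kappa(e_1)\le\kappa(f_1)-2R-1$, and also $\kappa(e_r)\le\kappa(f_r)$ for every $r$. Therefore
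$$\sum_r\kappa(e_r)\le\sum_r\kappa(f_r)-2R-1.\tag{5}$$

Finally, call a *block* a maximal grid step each of whose cells lies in some $e_r$. All these cells belong to $\mathcal S$. As above, (4) shows that every $f_r$ lies in a block. Partition each block into the least possible number of members of $\mathcal S$, and let $u_i(x)$ count the resulting pieces of type $i$ that lie in $[0,x]$.

Let $e$ be a grid step inside a block. The pieces cut $e$ into at most $u(e)+1$ members of $\mathcal S$, so $\kappa(e)\le u(e)+1$. Also, $e$ contains at least $u(e)-1$ consecutive pieces. Their union cannot be partitioned into fewer members of $\mathcal S$, so $\kappa(e)\ge u(e)-1$. Now (4) yields $\sum_r\kappa(f_r)\le\sum_r\kappa(e_r)+2R$, which contradicts (5). ∎

### 3.2. Subdividing a cycle

Let $m$ be even, and let $F_s:[0,1]^2\to\mathbb R$, $s\in\mathbb Z_m$, be continuous and nondecreasing. A *loop* for these functions is a sequence of intervals $[a_s,b_s]$ such that
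$$F_s(b_s,a_{s+1})<F_s(a_s,b_{s+1})\quad\text{for all }s\in\mathbb Z_m.\tag{6}$$
A cycle of even length becomes a loop once its contexts are fixed. Every loop for the same functions is then a cycle with the same types.

**Lemma 8.** *Let $([a_s,b_s])_s$ be a loop.*

(i) *For every $N\ge1$ there are $N$ loops with the following property. For each $s$ they can be numbered so that the $\nu$-th loop has the intervals $[x_\nu,x_{\nu-1}]$ and $[y_{\nu-1},y_\nu]$ in positions $s$ and $s+1$, where*
$$b_s=x_0>\dots>x_N=a_s,\qquad a_{s+1}=y_0<\dots<y_N=b_{s+1}.$$

(ii) *There are $a<c<b$ such that each interval $[a,x]$ with $c\le x\le b$, and each interval $[x,b]$ with $a\le x\le c$, occurs in position $0$ of some loop.*

**Proof.** Let $\lambda_s:[0,1]\to[a_s,b_s]$ be the affine bijection that increases for even $s$ and decreases for odd $s$. By (6), there is an affine transform $G_s(x,y)$ of $F_s(\lambda_s(x),\lambda_{s+1}(y))$ with $G_s(0,0)=0$ and $G_s(1,1)=1$. Its multiplier is negative for even $s$ and positive for odd $s$. In both cases $G_s$ is nonincreasing in $x$ and nondecreasing in $y$. In particular, $G_s(x,0)\le0$ and $G_s(x,1)\ge1$. For $\xi\in[0,1]^m$ write $G_s(\xi)=G_s(\xi_s,\xi_{s+1})$. We use the following fact.

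$(*)$ If $\xi_0\le\eta_0$ and $G_s(\xi)<G_s(\eta)$ for all $s$, then $\xi_s<\eta_s$ for all $s$, and the intervals $\lambda_s([\xi_s,\eta_s])$ form a loop.

Indeed, $\xi_s\le\eta_s$ forces $\xi_{s+1}<\eta_{s+1}$ by monotonicity. The inequality $G_s(\xi)<G_s(\eta)$ is then (6) for the new intervals.

(i) Put $\xi^0=\mathbf 0$ and $\xi^N=\mathbf 1$. For $\nu=1,\dots,N-1$ in turn, apply Theorem 3 to the functions $G_s-\nu/N$ on the box $[\xi^{\nu-1},\mathbf 1]$, pairing $G_s$ with coordinate $s+1$. This gives $\xi^\nu\ge\xi^{\nu-1}$ with $G_s(\xi^\nu)=\nu/N$ for all $s$. By $(*)$, the pairs $\xi^{\nu-1},\xi^\nu$ give the required loops. They are numbered in this order for odd $s$, and in the reverse order for even $s$.

(ii) Define the continuous function
$$\tau(x)=\max\Bigl\{\min_sG_s(\xi):\ \xi\in[0,1]^m,\ \xi_0=x\Bigr\}.$$
Then $\tau(0)=0$ and $\tau(1)\ge1$. Let $b'$ be the least point at which $\tau=1$, and let $a'$ be the greatest zero of $\tau$ below $b'$. Thus $0<\tau<1$ on $(a',b')$.

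Suppose that $a'\le x<x'\le b'$ and $\tau(x)<t<\tau(x')$. Starting from $\xi_0=x$, use the intermediate value theorem to choose $\xi_1,\dots,\xi_{m-1}$ with $G_s(\xi)=t$ for $0\le s\le m-2$. Since $\tau(x)<t$, we have $G_{m-1}(\xi)<t$. Let $\eta$ attain $\tau(x')$. Then $(*)$ shows that $\lambda_0([x,x'])$ occurs in position $0$ of a loop. So we may take $a=\lambda_0(a')$, $b=\lambda_0(b')$ and any $c$ between them. ∎

### 3.3. Symmetric cycles

Our reduction will traverse a cycle forwards for one truth value and backwards for the other. Both traversals must visit the attributes in the same order.

Call a nonempty word over $[n]$ *realized* if one of its powers is the sequence of types of a cycle. Rotations of realized words are realized, and cyclically adjacent letters of a realized word are distinct.

**Lemma 9.** *Let $w$ be realized, and let $k$ differ from the first and last letters of $w$. Then $wk$ is realized, or every prefix of $w$ that ends with $k$ is realized.*

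**Proof.** Take a cycle with types $w^q$, where $q$ is even, and fix its contexts. Consider the $q$ links $e\lhd f$ that lead from the end of one copy of $w$ to the start of the next. Suppose that $(k,[0,1])\lhd f$ for one of them. By (3), we can then follow the cycle from $f$ to any step of type $k$ and return directly to $f$. This gives the second alternative. Assume from now on that it happens for none of the $q$ links.

Subdivide the cycle into $N=q+1$ cycles by Lemma 8(i). Fix one of the $q$ links $e\lhd f$, and use the notation $x_\nu,y_\nu$ of that lemma. Let $H(x,y,z)$ be the function of this link with coordinate $k$ of its context replaced by $z$, and let $z_0$ be the original value of that coordinate. The numbers $t_\nu=H(x_\nu,y_\nu,z_0)$ are strictly increasing. In the $\nu$-th cycle we try to insert a step of type $k$ between $[x_\nu,x_{\nu-1}]$ and $[y_{\nu-1},y_\nu]$.

Suppose that $H(x_\nu,y_{\nu-1},1)>t_{\nu-1}$. By continuity there is $z>z_0$ with
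$$H(x_{\nu-1},y_{\nu-1},z_0)<H(x_\nu,y_{\nu-1},z)<H(x_\nu,y_\nu,z_0).$$
These two inequalities are the links needed to insert $(k,[z_0,z])$.

Suppose that $H(x_{\nu-1},y_\nu,0)<t_\nu$. Then there is $z<z_0$ with
$$H(x_{\nu-1},y_{\nu-1},z_0)<H(x_{\nu-1},y_\nu,z)<H(x_\nu,y_\nu,z_0).$$
These inequalities, taken in the opposite order, are the links needed to insert $(k,[z,z_0])$.

If both suppositions failed for two indices $\nu<\nu'$, we would have
$$H(x_\nu,y_0,1)\le H(x_\nu,y_{\nu-1},1)\le t_{\nu-1}<t_{\nu'}\le H(x_{\nu'-1},y_{\nu'},0)\le H(x_\nu,y_N,0).$$
This says that $(k,[0,1])\lhd f$, which we have excluded. So each of the $q$ links obstructs the insertion in at most one of the $q+1$ cycles. In one of these cycles all $q$ insertions succeed, and hence $wk$ is realized. ∎

**Theorem 10.** *If $A$ has a cycle, then it has a cycle of even length $m$ whose types satisfy $i_{m-s}=i_s$ for all $s\in\mathbb Z_m$.*

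**Proof.** It suffices to realize a word $\beta\theta$ in which $\beta$ is a letter and $\theta$ is a palindrome, since a suitable even power of it has the required symmetry. Let $J$ be a minimal alphabet over which some word is realized. Every realized word over $J$ then contains all letters of $J$. If $|J|=2$, the types alternate and we are done. Let $|J|\ge3$.

We use the following procedure to turn a realized word $\beta\sigma$ into a target word $\beta\theta$ over $J$ whose cyclically adjacent letters are distinct. We maintain a realized word $\beta\sigma'\theta'$, where $\sigma'$ is a prefix of $\sigma$ and $\theta'$ is a suffix of $\theta$. Initially $\sigma'=\sigma$ and $\theta'$ is empty. Let $k$ be the letter of $\theta$ just before $\theta'$.

- If $\sigma'$ ends with $k$, transfer that letter to $\theta'$. The word does not change.
- If $\beta\sigma'$ does not end with $k$, insert $k$ at the front of $\theta'$.

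By Lemma 9, an insertion gives a realized word provided that the shortest prefix of $\theta'\beta\sigma'$ ending with $k$ is not realized. We call this the *critical prefix*. It contains $k$ exactly once.

*Case 1: no realized word over $J$ has a letter that occurs exactly once.* Then every insertion succeeds. Take any realized word $\beta\sigma$ over $J$. List $J\setminus\{\beta\}$ as $\gamma_1,\dots,\gamma_r$, and put
$$\Gamma=\gamma_1\cdots\gamma_{r-1}\gamma_r\gamma_{r-1}\cdots\gamma_1,\qquad \theta=\Gamma(\beta\Gamma)^{|\sigma|+1}.$$
As long as $\sigma'$ is nonempty, processing a factor $\beta\Gamma$ shortens it. So we reach a moment at which $\sigma'$ is empty and $k=\beta$. The current word is then a power of $\beta\Gamma$, and hence $\beta\Gamma$ is realized.

*Case 2: some word $\beta\sigma$ over $J$ is realized, where $\beta$ does not occur in $\sigma$.* Let $\alpha$ be the letter whose first occurrence in $\sigma$ comes last. Choose a palindrome $\Delta$ over $J\setminus\{\alpha,\beta\}$, with distinct adjacent letters, that contains every $\alpha$-free factor of $\sigma$ as a subsequence. If $|J|=3$, a single letter will do. Otherwise, run back and forth through $J\setminus\{\alpha,\beta\}$ often enough.

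Put $\theta=\Delta(\alpha\Delta)^l$, where $l$ is the number of occurrences of $\alpha$ in $\sigma$. The procedure matches the letters $\alpha$ of $\theta$ with those of $\sigma$, and each copy of $\Delta$ absorbs the corresponding $\alpha$-free factor. Only letters of $\Delta$ are inserted. While the rightmost copy of $\Delta$ is processed, $\sigma'$ still contains every $\alpha$ of $\sigma$. By the choice of $\alpha$, the critical prefix then omits $\alpha$. Afterwards $\theta'$ contains $k$, so the critical prefix omits $\beta$. By the minimality of $J$ it is never realized, and the procedure ends with the realized word $\beta\theta$. ∎

## 4. An Example

Suppose that a candidate is graded on three criteria and receives the median grade. The median is both a Sugeno integral and a Choquet integral. For $y\le\frac13\le x$ we have
$$\operatorname{med}(x,y,0)=y,\qquad\operatorname{med}(x,y,1)=x.$$
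Put $f=(2,[0,\frac13])$. Then $e\lhd f\lhd e'$ for any two nondegenerate steps $e,e'\subseteq(1,[\frac13,1])$.

Take attribute values $x,y,x',y'\in X_1$ and new values $p,q\in X_2$ and $z,z'\in X_3$. Record the two comparisons
$$(y,p,z)\prec(x,q,z),\qquad(x',q,z')\prec(y',p,z').$$
In any decomposable model satisfying them, $\varphi_1(x)\le\varphi_1(y)$ forces $\varphi_2(p)<\varphi_2(q)$, and this forces $\varphi_1(x')<\varphi_1(y')$. A second copy, with the two pairs exchanged, makes the pairs $(x,y)$ and $(x',y')$ both increasing or both decreasing.

For grades in $\{\frac13,\frac23,1\}$ on the first criterion, the median imposes no further restriction. If both pairs increase, give $p,q,z,z'$ the grades $0,\frac13,0,1$. If both decrease, give them $\frac13,0,1,0$.

The direction of a pair is therefore a truth value that can be copied. Three pairs $(x,y)$, $(y,w)$, $(w,x)$ cannot all have the same direction, and the grades $\frac13,\frac23,1$ produce every other pattern. This encodes the 2-coloring of 3-uniform hypergraphs with three attributes and four grades.

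For a function close to a sum, one passage around a cycle shrinks a step only slightly. The general construction therefore goes around the cycle many times.

## 5. Complexity of the Consistency Problem

Suppose that $A$ has a cycle. Take the types $i_0,\dots,i_{m-1},i_m=i_0$ provided by Theorem 10. For pairs in $[0,1]^2$, increasing or not, write $(x_0,y_0)\to(x_m,y_m)$ if there are intermediate pairs $(x_s,y_s)$ and contexts $\mathbf z_s$ such that
$$A_{i_si_{s+1}}(y_s,x_{s+1};\mathbf z_s)<A_{i_si_{s+1}}(x_s,y_{s+1};\mathbf z_s)\qquad(0\le s<m).\tag{7}$$
Let $\to^K$ be the $K$-th relational power of $\to$.

**Lemma 11.** *There are $a<c<b$ and $K\ge1$ such that $P\to^KQ$ whenever $P$ and $Q$ both belong to $\{(a,c),(c,b),(a,b)\}$ or both belong to $\{(c,a),(b,c),(b,a)\}$.*

**Proof.** Take $a,c,b$ from Lemma 8(ii). The set
$$\Lambda=\{(a,x):c\le x\le b\}\cup\{(x,b):a\le x\le c\}$$
is connected and contains the three increasing pairs. Every $P\in\Lambda$ satisfies $P\to P$. The inequalities (7) are strict, so $P$ has a neighborhood in which any two pairs are related by $\to$. Mutual reachability is therefore an equivalence relation on $\Lambda$ with open classes, and so it has only one class. Using $P\to P$, we can give the nine required paths a common length $K$.

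Next, $(x,y)\to(x',y')$ implies $(y',x')\to(y,x)$. Indeed, since $i_{m-s}=i_s$, the pairs $(y_{m-s},x_{m-s})$ satisfy (7) with the contexts taken in reverse order. This proves the statement for the decreasing pairs. ∎

**Theorem 12.** *Let $n\ge2$, and let $A:[0,1]^n\to\mathbb R$ be continuous and nondecreasing.*

(i) *If $A$ has no cycle, then $A$ is empirically additive. For every $A$-consistent data set, an additive model satisfying all its comparisons can be found in polynomial time.*

(ii) *If $A$ has a cycle, then $A$ is not empirically additive, and there is $\varepsilon=\varepsilon(A)>0$ such that it is NP-hard to distinguish*

- *data sets that are $A$-consistent, from*
- *data sets in which every decomposable model violates at least a fraction $\varepsilon$ of the comparisons.*

*This holds even if the two alternatives in each comparison differ in only two attributes.*

**Proof.** By Theorem 7 and linear programming, only the hardness remains to be proved. Take $a,c,b,K$ from Lemma 11, and extend the types $i_s$ periodically.

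A *wire* from a pair of symbols $(x_0,y_0)$ of $X_{i_0}$ to another such pair $(x_{Km},y_{Km})$ consists of $Km$ comparisons. For $0<s<Km$ we introduce new symbols $x_s,y_s\in X_{i_s}$. For $0\le s<Km$ we record
$$(y_s,x_{s+1};\mathbf z_s)\prec(x_s,y_{s+1};\mathbf z_s).$$
Here the first two entries occupy positions $i_s$ and $i_{s+1}$, and $\mathbf z_s$ consists of new symbols.

If the values given to the end pairs are related by $\to^K$, then the new symbols can be given values so that $A$ satisfies the wire. On the other hand, consider any decomposable model that satisfies the wire, and omit the indices of its local utilities. If $\varphi(x_s)\le\varphi(y_s)$, then monotonicity excludes $\varphi(y_{s+1})\le\varphi(x_{s+1})$. The local scales are chains, so by induction
$$\varphi(x_0)\le\varphi(y_0)\implies\varphi(x_{Km})<\varphi(y_{Km}).\tag{8}$$

Now let a 3-uniform hypergraph be given. For each vertex $v$, put two symbols $v^0,v^1$ in $X_{i_0}$. For each edge $E=\{v_1,v_2,v_3\}$, put three symbols $E_1,E_2,E_3$ in $X_{i_0}$. For each $l\in\mathbb Z_3$, add a wire from $(v_l^0,v_l^1)$ to $(E_l,E_{l+1})$ and a wire in the opposite direction. The resulting data set has $6Km$ comparisons per edge and is built in polynomial time.

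Suppose that the hypergraph has a red–blue coloring without monochromatic edges. Give $(v^0,v^1)$ the values $(a,b)$ if $v$ is red, and $(b,a)$ if $v$ is blue. In each edge, after a cyclic renumbering, $v_1$ and $v_2$ have one color and $v_3$ has the other. Give $(E_1,E_2,E_3)$ the values $(a,c,b)$ if $v_1$ is red, and $(b,c,a)$ otherwise. By Lemma 11 all the wires can be satisfied, so the data set is $A$-consistent.

Conversely, take any decomposable model. Color $v$ red if $\varphi(v^0)\le\varphi(v^1)$, and blue otherwise. Suppose that the model satisfies all six wires of an edge $E$. By (8), we have $\varphi(E_l)<\varphi(E_{l+1})$ if $v_l$ is red, and $\varphi(E_l)>\varphi(E_{l+1})$ if $v_l$ is blue. So $E$ is not monochromatic. Each monochromatic edge thus accounts for at least one violated comparison, and Theorem 5 gives the result with $\varepsilon=\gamma/(6Km)$. ∎

The reduction depends on $A$ only through one finite word and the integer $K$, so $A$ need not be computable.

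**Corollary 13.** *Let $\mathcal A$ be any class of $n$-ary aggregation functions. If some member of $\mathcal A$ is not empirically additive, then $\mathrm{Cons}(\mathcal A)$ is NP-hard. If all members are empirically additive and $\mathcal A$ contains the arithmetic mean, then $\mathrm{Cons}(\mathcal A)$ is in P.*

**Proof.** The first statement follows from Theorem 12(ii), since all models built from $\mathcal A$ are decomposable. In the second case the positive instances are exactly the additive data sets, since an additive model can be rescaled into $[0,1]$. ∎

**Remark 14.** Continuity cannot be dropped. Let $A$ round its four arguments to $0$ or $1$ and then evaluate $(x_1\wedge x_2)\vee(x_3\wedge x_4)$. The comparisons $1010\prec1100$ and $0101\prec0011$ are $A$-consistent but not additive. Yet a comparison just requires the values $0$ and $1$ on its two sides, and each requirement is a conjunction of clauses with two literals. So $\mathrm{Cons}(\{A\})$ reduces to 2-SAT.

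## 6. Particular Aggregation Functions

### 6.1. Strictly increasing functions

**Theorem 15.** *An aggregation function $A$ that is strictly increasing in each variable is empirically additive if and only if $A(\mathbf x)=h(\sum_iu_i(x_i))$ for some continuous strictly increasing functions $h,u_1,\dots,u_n$. In this case $\mathrm{Cons}(\{A\})$ is in P. Otherwise it is NP-hard.*

**Proof.** If $A$ has this form, then by rescaling, the $A$-consistent data sets are exactly the additive ones. Conversely, let $A$ be empirically additive. We check the hypotheses of Theorem 4 on the open cube.

Suppose that $A(\mathbf x,\mathbf z)\le A(\mathbf y,\mathbf z)$ and $A(\mathbf y,\mathbf z')<A(\mathbf x,\mathbf z')$. Raising $\mathbf y$ slightly makes both inequalities strict, and we obtain a nonadditive data set. Next, suppose that the Thomsen condition fails. By symmetry we may assume that
$$A(a,q)=A(b,p),\qquad A(b,r)=A(c,q),\qquad A(c,p)<A(a,r).$$
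Raise $c$ slightly, and then $b$ by a still smaller amount. All three relations become strict inequalities $<$, and we again obtain a nonadditive data set.

Hence $A=h(\sum_iu_i)$ on the open cube, with $h$ and the $u_i$ strictly increasing. The $u_i$ are continuous, and so is $h$, because its range is an interval. For interior contexts $\mathbf z<\mathbf z'$ there is $x'<1$ with $A(1,\mathbf z)<A(x',\mathbf z')$, which bounds $u_1$ from above. In the same way every $u_i$ is bounded on both sides. The representation thus extends continuously to the closed cube. The hardness statement is Corollary 13. ∎

### 6.2. Choquet and Sugeno integrals

A *capacity* is a monotone set function $\mu$ on $[n]$ with $\mu(\emptyset)=0$ and $\mu([n])=1$. Its Choquet integral is $C_\mu(\mathbf x)=\int_0^1\mu(\{i:x_i>t\})\,dt$. The three families in the next theorem also arise in the study of bisymmetry [17].

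**Theorem 16.** *A Choquet integral is empirically additive if and only if it is a weighted mean, or the minimum or maximum of a nonempty set of variables. For a class $\mathcal A$ of $n$-ary Choquet integrals, $\mathrm{Cons}(\mathcal A)$ is in P if all members are of these kinds, and it is NP-hard otherwise.*

**Proof.** Weighted means are empirically additive, and so are minima and maxima by Example 2. Conversely, let $C_\mu$ have no cycle. An *$(i,j)$-face* is a function $F(x,y)$ obtained by fixing the coordinates other than $i,j$ at values in $\{0,1\}$. It is affine on each of the triangles $x\le y$ and $x\ge y$. The entries of its two gradients are nonnegative and have the same sum.

Suppose that the gradients differ and that one of them, $(p,q)$, has two positive entries. By symmetry, let it belong to $x\le y$, and let $(p',q')$ be the other. Place short steps $e_1,e_2$ of type $i$ and $f_1,f_2$ of type $j$ on disjoint intervals, in the order $e_1,f_1,e_2,f_2$. The face compares consecutive members of the sequence $f_1,e_1,f_2,e_2$ by the weighted lengths $p|e|$ and $q|f|$. It compares $e_2$ and $f_1$ by $p'|e_2|$ and $q'|f_1|$. Make the first four weighted lengths equal. Since $p'/p\ne q'/q$, the comparison of $e_2$ and $f_1$ is strict, and a small perturbation of the lengths completes it to a cycle. It follows that every face is affine or, up to an additive constant, a positive multiple of $\min$ or $\max$.

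If all faces are affine, then $\mu$ is additive and $C_\mu$ is a weighted mean. Otherwise, by duality, we may assume that some $(i,j)$-face is a minimum. This face gives
$$(i,[\tfrac12,1])\lhd(j,[0,\eta])\quad\text{and}\quad(j,[\tfrac12,1])\lhd(i,[0,\eta])$$
for all small $\eta>0$. An $(i,j)$-face that is a maximum, or is affine and nonconstant, would reverse one of these links. So every $(i,j)$-face is a minimum or a constant. In particular, $x_i$ has no effect at the vertices of the cube with $x_j=0$.

Suppose that another variable $x_k$, $k\neq j$, has an effect at such a vertex. The $(i,k)$-face through it is then a strictly increasing function of $x_k$ alone. So $(i,[0,1])\lhd f$ for every nondegenerate step $f$ of type $k$. But $x_i$ has an effect somewhere, and so by continuity $f\lhd(i,[0,1])$ for some short step $f$ of type $k$. This is a cycle. Hence $j$ is a *veto*, that is, $\mu(T)=0$ whenever $j\notin T$.

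Now let $k\ne j$ be any variable on which $\mu$ depends. Some $(j,k)$-face vanishes for $x_j=0$ and depends on $x_k$ for $x_j=1$. Such a face must be a minimum, so $k$ is a veto by the same argument. Thus $C_\mu$ is the minimum of the variables on which it depends.

The hardness follows from Corollary 13. For membership in P, note that consistency with one of the listed functions depends only on its kind and its set $S$ of essential variables. So there are finitely many problems to solve. A weighted mean gives a linear program. For a minimum, consider only the attributes in $S$ and proceed in rounds. Call a value *free* if it occurs in the preferred alternative of no remaining comparison, and delete the comparisons whose other alternative contains a free value. If all comparisons are eventually deleted, rank each value by the round in which it became free; this gives a model. Conversely, if a model exists, then in each round the remaining comparison with the lowest utility is deleted. The maximum is dual. ∎

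Next consider a lattice polynomial function $p(\mathbf x)=\bigvee_{I\subseteq[n]}(c_I\wedge\bigwedge_{i\in I}x_i)$ on $[0,1]$, with $c_I\le c_J$ for $I\subseteq J$. The Sugeno integrals are those with $c_\emptyset=0$ and $c_{[n]}=1$. A *level* is a number $t\in(c_\emptyset,c_{[n]})$ that differs from all coefficients. Let $g_t$ be the Boolean function with $g_t(I)=1$ if and only if $c_I>t$, and let $S_t$ be its set of essential variables. Then $p(\mathbf x)>t$ if and only if $g_t(\{i:x_i>t\})=1$.

**Theorem 17.** *The function $p$ is empirically additive if and only if each $g_t$ is a conjunction or a disjunction of variables and the sets $S_t$ form a chain under inclusion.*

**Proof.** Let $p$ be empirically additive. On a small cube around $(t,\dots,t)$ it agrees with the Choquet integral of $g_t$. So $g_t$ is a conjunction or a disjunction, by Theorem 16. If $i\in S_t$ and $j\notin S_t$, then a Boolean context in which $i$ is pivotal for $g_t$ shows that $(j,[0,1])\lhd(i,[0,1])$. Two incomparable sets $S_t,S_{t'}$ would therefore give a cycle.

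Conversely, assume both conditions, and suppose that the steps $e_s=(i_s,[a_s,b_s])$ form a cycle. Choose a level $t_s$, different from all endpoints, strictly between the two sides of the link $e_s\lhd e_{s+1}$. Then $i_{s+1}\in S_{t_s}$ and $a_{s+1}<t_s<b_{s+1}$. There are three cases for each $s$.

- If $i_s\notin S_{t_s}$, then $S_{t_s}\subsetneq S_{t_{s-1}}$, since $i_s\in S_{t_{s-1}}$.
- If $g_{t_s}$ is a conjunction involving $i_s$ and $i_{s+1}$, then $t_s<a_s<t_{s-1}$. So $g_{t_{s-1}}\le g_{t_s}$, and $g_{t_{s-1}}$ is a conjunction over a superset of $S_{t_s}$.
- If $g_{t_s}$ is a disjunction involving $i_s$ and $i_{s+1}$, then dually $t_s>t_{s-1}$, and $g_{t_{s-1}}$ is a disjunction over a superset of $S_{t_s}$.

Thus $S_{t_s}\subseteq S_{t_{s-1}}$ all around the cycle, and the first case never occurs. Then the same case occurs for every $s$, so the $t_s$ are strictly monotone around the cycle. This is impossible. ∎

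In particular, Cons is NP-hard for the 2-additive Choquet integrals when $n\ge2$, since they include $\frac13(x_1+x_2+\min(x_1,x_2))$. It is NP-hard for the 2-maxitive Sugeno integrals when $n\ge3$, since they include the median. For comparison data, the restrictions suggested in [7] thus fail to give tractability already at $k=2$.

### 6.3. Decision under uncertainty

Here the attributes are states of the world, $X_1=\dots=X_n$, and all local utilities are required to coincide. Let $\mathrm{Common}(A)$ be the problem of deciding whether such an $A$-model satisfies a given data set.

**Theorem 18.** *Let $A$ be an aggregation function that is strictly increasing in each variable. Then $\mathrm{Common}(A)$ is NP-hard unless $A$ has the expected utility form $h(\sum_ip_iu(x_i))$, with all $p_i>0$ and with $h,u$ continuous and strictly increasing. If $A$ has this form with rational $p_i$, then $\mathrm{Common}(A)$ is in P.*

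**Proof.** The last statement follows by linear programming. Taking the disjoint union of the attributes reduces $\mathrm{Cons}(\{A\})$ to $\mathrm{Common}(A)$, as in [7, Remark 9]. By Theorem 15 we may therefore assume that $A=h(\sum_iu_i)$ and that $u_2$, say, is not an affine function of $u_1$.

Write $u_i(e)$ for the increment of $u_i$ over an interval $e$. The continuous function $u_2\circ u_1^{-1}$ is not affine. So there are arbitrarily short adjacent intervals with equal $u_1$-increments and different $u_2$-increments. Shrinking one of them slightly, we get short intervals $e,e'$ with $u_1(e)<u_1(e')$ and $u_2(e')<u_2(e)$. Choose intervals $f,f'$ with
$$u_1(e)<u_2(f)<u_1(e'),\qquad u_2(e')<u_1(f')<u_2(e).$$
Then $f,e',f',e$ is a loop for the functions
$$F_0(x,y)=F_1(x,y)=A(y,x,\mathbf 0),\qquad F_2(x,y)=F_3(x,y)=A(x,y,\mathbf 0).$$

Define $\to$ by (7) with these four functions. Since $F_{3-s}(y,x)=F_s(x,y)$, the proof of Lemma 11 applies unchanged. Build the wires of Theorem 12, placing the symbols in the positions prescribed by the $F_s$. A symbol may now occur in two different states. Its utility is the same in both, so (8) still holds, and the rest of the reduction is the same. ∎

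## 7. Concluding Remarks and Future Work

For strict comparisons over unordered attributes, a continuous monotone aggregation function either explains nothing beyond the additive model or makes fitting NP-hard. A cycle of trade-offs is the only obstruction to additivity, and any such cycle can be turned into a reduction.

Several questions remain open. An empirically additive function may explain fewer data sets than the sum. We have classified $\mathrm{Cons}(\{A\})$ for such functions only when $A$ is strictly increasing or a Choquet integral. We also do not know the best constant $\varepsilon(A)$ in Theorem 12.

If the order of each attribute is known, then consistency with an unrestricted decomposable model is an acyclicity test. Theorem 12(ii) then has no direct analogue, although particular functions may still be hard to fit. Finally, it would be interesting to obtain a classification of the same generality for the rated data of [7], where the known threshold between three and four attributes suggests a different borderline.

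## References

[1] K. Belahcène, Y. Chevaleyre, C. Labreuche, N. Maudet, V. Mousseau and W. Ouerdane, Accountable approval sorting, *Proc. IJCAI* (2018), pp. 70–76.

[2] K. Belahcène, C. Labreuche, N. Maudet, V. Mousseau and W. Ouerdane, Explaining robust additive utility models by sequences of preference swaps, *Theory and Decision* 82 (2017) 151–183.

[3] M. Bodirsky, P. Jonsson and T. von Oertzen, Essential convexity and complexity of semi-algebraic constraints, *Logical Methods in Computer Science* 8(4) (2012).

[4] M. Bodirsky and J. Kára, The complexity of temporal constraint satisfaction problems, *J. ACM* 57(2) (2010).

[5] D. Bouyssou, M. Couceiro, C. Labreuche, J.-L. Marichal and B. Mayag, Using Choquet integral in machine learning: What can MCDA bring?, *DA2PL Workshop* (Mons, 2012).

[6] L. Cherchye, T. Demuynck, B. De Rock and P. Hjertstrand, Revealed preference tests for weak separability: An integer programming approach, *J. Econometrics* 186 (2015) 129–141.

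[7] M. Couceiro, M. Maróti, T. Waldhauser and L. Zádori, Computing version spaces in the qualitative approach to multicriteria decision aid, *Internat. J. Found. Comput. Sci.* 30(2) (2019) 333–353.

[8] G. Debreu, Topological methods in cardinal utility theory, in *Mathematical Methods in the Social Sciences* (Stanford University Press, 1960), pp. 16–26.

[9] F. Echenique, Testing for separability is hard, arXiv:1401.4499 (2014).

[10] V. Guruswami, Inapproximability results for set splitting and satisfiability problems with no mixed clauses, *Algorithmica* 38 (2004) 451–469.

[11] A. Haar, Der Massbegriff in der Theorie der kontinuierlichen Gruppen, *Ann. of Math.* 34 (1933) 147–169.

[12] J. S. Hammond, R. L. Keeney and H. Raiffa, Even swaps: A rational method for making trade-offs, *Harvard Business Review* 76(2) (1998).

[13] E. Jacquet-Lagrèze and J. Siskos, Assessing a set of additive utility functions for multicriteria decision-making, the UTA method, *European J. Oper. Res.* 10 (1982) 151–164.

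[14] P. Jonsson and J. Thapper, Constraint satisfaction and semilinear expansions of addition over the rationals and the reals, *J. Comput. System Sci.* 82 (2016) 912–928.

[15] D. H. Krantz, R. D. Luce, P. Suppes and A. Tversky, *Foundations of Measurement*, Vol. I (Academic Press, 1971).

[16] W. Kulpa, The Poincaré–Miranda theorem, *Amer. Math. Monthly* 104 (1997) 545–550.

[17] J.-L. Marichal, P. Mathonet and E. Tousset, Characterization of some aggregation functions stable for positive linear transformations, *Fuzzy Sets and Systems* 102 (1999) 293–314.

[18] T. Miltzow and R. F. Schmiermann, On classifying continuous constraint satisfaction problems, arXiv:2106.02397 (2021).

[19] D. Scott, Measurement structures and linear inequalities, *J. Math. Psychology* 1 (1964) 233–247.

[20] M. Timonin, Choquet integral in decision analysis – lessons from the axiomatization, arXiv:1611.09926 (2016).

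[21] P. P. Wakker, *Additive Representations of Preferences* (Kluwer, 1989).
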